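# An Exact Decay Condition for Norm-Independent Linear Regularity of Split Feasibility Problems in Sequence Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear regularity of a split feasibility problem may be easy to verify in one norm but needed in another. We determine when it can be transferred, for problems with coordinatewise convex constraints in the spaces $\ell^p$ over an infinite connected graph of polynomial growth. Suppose that the entries of the operator at distance more than $t$ from the diagonal have absolute row and column sums $O(1/v(t))$, where $v\ge1$ is nondecreasing. We prove that linear regularity is independent of $p\in[1,\infty]$ for all such problems if and only if
$$\int_2^\infty\frac{\log v(t)}{t\log^2t}\,dt=\infty .$$
The same condition decides whether an interior point in $\ell^\infty$ always guarantees bounded linear regularity, or linear convergence of the CQ algorithm, in $\ell^2$. When it holds, the classical CQ algorithm for a linearly regular problem converges linearly in every $\ell^p$ containing the initial point. The condition also characterizes the doubling weights for which the weighted Schur algebra is inverse-closed. This carries Wiener's lemma for these algebras below polynomial decay, and answers in the negative a question of Tessera on logarithmic decay.

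**Keywords:** Linear regularity, Split feasibility problem, CQ algorithm, Wiener's lemma, Schur algebra

## 1 Introduction

Given a bounded linear operator $T$ between normed linear spaces $X$ and $Y$, and closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) of Censor and Elfving [8] asks for a point $x$ with
$$x\in C\quad\text{and}\quad Tx\in Q. \tag{1}$$
Its solution set $S$ is assumed to be nonempty. In Hilbert spaces the standard method is Byrne's CQ algorithm [5, 6],
$$x^{k+1}=P_C\big(x^k-\alpha T^*(Tx^k-P_QTx^k)\big),\qquad \alpha>0,\quad \alpha\|T\|^2<2. \tag{2}$$
Wang *et al.* [21] obtained linear convergence under the bounded linear regularity property, which requires an estimate
$$\mathrm d(x,S)\le\gamma\,\mathrm d(Tx,Q) \tag{3}$$
on each bounded subset of $C$; see also [7]. A Banach space version of (2), based on Bregman projections, was proposed in [14]. Wang, Gao, Li and Yang [20] studied (3) in general normed linear spaces. Each of the criteria in [20, Theorem 4.3] requires $Q$ to be a polyhedron or to have an interior point, possibly in a relative sense.

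The freedom to choose the norm in [20] suggests a question. In signal and image reconstruction, constraints are commonly imposed on each coordinate. A typical example is the nonnegative cone, which has interior points in $\ell^\infty$. In $\ell^2$, where the CQ algorithm is analyzed, this cone has empty relative interior and is not a polyhedron. When can (3) be verified in one norm and then used in another?

This paper gives an exact answer in terms of the off-diagonal decay of $T$. We consider coordinatewise constraints over an infinite connected graph of polynomial growth, such as $\mathbb Z^n$. The part of $T$ at distance more than $t$ from the diagonal is assumed to have absolute row and column sums $O(1/v(t))$. The main result (Theorem 4.3) shows that linear regularity is independent of $p\in[1,\infty]$ for all these problems if and only if
$$\int_2^\infty\frac{\log v(t)}{t\log^2t}\,dt=\infty. \tag{4}$$
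Thus decay of order $t^{-1/\log\log t}$ is sufficient, and decay of order $t^{-1/(\log\log t)^2}$ is not. Under (4), an interior point in $\ell^\infty$ yields bounded linear regularity in every $\ell^p$ (Corollary 4.1). For linearly regular problems, the unmodified iteration (2) then converges linearly even in $\ell^1$ and $\ell^\infty$ (Theorem 4.2). If (4) fails, the transfer fails for every pair of distinct exponents.

The closest earlier results concern the equation $Tx=0$, for which the question is a form of Wiener's lemma. Following Hulanicki [10] and Barnes [2], Gröchenig and Leinert [9] and Sun [18] proved that weighted Schur algebras are inverse-closed. Their hypotheses include $v(t)\ge ct^\delta$ for some $\delta>0$. Independence of $p$ for the estimate $\|x\|_p\le\gamma\|Tx\|_p$ was studied in [1, 15, 19]. For matrices dominated by a summable convolution kernel no rate of decay is needed [3, 15]. For general Schur matrices on doubling spaces, Tessera [19, Theorem 1.6] proved this independence under polynomial decay. He noted that it fails without decay, and asked whether logarithmic decay suffices on $\mathbb Z$ [19, Sec. 1.4]. Our results answer this question and locate the threshold, which to our knowledge is new even in the linear case. In optimization, a related locality property of graph-structured programs was proved in [16] under linear independence and second order conditions. No such conditions are used here.

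Several tools are borrowed. Commutators with slowly varying functions are used as in [15, 17, 19], and volume counting as in [2, 10]. The passage from weighted estimates to other exponents follows Rubio de Francia [13]. The main new steps are a continuation argument that works under (4) alone (Proposition 3.1), the weights derived from it (Proposition 3.2), and a matching counterexample (Proposition 3.3).

Sec. 2 fixes the setting and collects elementary facts. Sec. 3 develops the consequences of (4) and of its failure. The results on the SFP and on Wiener's lemma are proved in Sec. 4, and Sec. 5 contains concluding remarks.

## 2 Notations and Preliminaries

Throughout, $(\Gamma,d)$ is a finite or countable metric space of polynomial growth: there are $c_0\ge 1$ and $\nu\ge0$ with
$$\#\{j\in\Gamma: d(i,j)\le R\}\le c_0R^\nu\quad\text{for each } i\in\Gamma,\ R\ge1. \tag{5}$$
Let $E$ and $F$ be real Hilbert spaces, with norms $|\cdot|$. We write $\ell^p$ and $\|\cdot\|_p$ for the usual spaces and norms of functions on $\Gamma$ with values in $E$, $F$ or $\mathbb R$. Products, powers and inequalities of functions are understood coordinatewise, and $|x|$ is the function $i\mapsto|x_i|$. The indicator of $n\in\Gamma$ is denoted by $e_n$. A real function $\varphi$ is called *moderate* if $0<\inf\varphi\le\sup\varphi<\infty$.

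For a matrix $A=(A_{ij})_{i,j\in\Gamma}$ with scalar or operator entries, set
$$\|A\|_{\rm c}:=\sup_j\sum_i\|A_{ij}\|.$$
This norm is submultiplicative. The truncation $A^{(L)}$ is obtained by replacing the entries with $d(i,j)>L$ by zero. We call $A$ a *Schur matrix* if $\|A\|_{\mathcal S}:=\max\{\|A\|_{\rm c},\|A^*\|_{\rm c}\}$ is finite, where $(A^*)_{ij}:=(A_{ji})^*$.

Let $T$ be a Schur matrix whose entries are bounded operators from $E$ to $F$. Put
$$a_{ij}:=\max\{\|T_{ij}\|,\|T_{ji}\|\},$$
and let $M\ge1$ satisfy $\|a\|_{\rm c}\le M$. By Schur's test, $T$ and $T^*$ have norm at most $M$ on every $\ell^p$. The symbol $\|T\|$ always means the norm on $\ell^2$. For bounded $\varphi$ and $u$, write $[T,\varphi]u:=T(\varphi u)-\varphi Tu$. Then
$$|([T,\varphi]u)_i|\le\sum_ja_{ij}|\varphi_j-\varphi_i|\,|u_j|. \tag{6}$$

From now on, SFP (1) has coordinatewise constraints
$$C=\{x\in\ell^\infty:x_i\in C_i\text{ for each }i\},\qquad Q=\{y\in\ell^\infty:y_i\in Q_i\text{ for each }i\},$$
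where $C_i\subseteq E$ and $Q_i\subseteq F$ are arbitrary closed convex sets. We place the origin at a solution, so that $0\in C_i$ and $0\in Q_i$. Thus $0\in S:=C\cap T^{-1}Q$. The problem in $\ell^p$ is the one with the sets $C\cap\ell^p$ and $Q\cap\ell^p$.

The projections $P_C$ and $P_Q$ are taken coordinatewise, so (2) is defined on every $\ell^p$. Define
$$r(x)_i:=\mathrm d((Tx)_i,Q_i),\qquad \mathrm d_p(x,S):=\inf\{\|x-s\|_p:s\in S\cap\ell^p\}.$$
For $x\in\ell^p$, the distance in $\ell^p$ from $Tx$ to $Q\cap\ell^p$ equals $\|r(x)\|_p$. Hence items (a) and (b) below are the properties in [20, Definition 4.1], and (c) is the condition $TC\cap\operatorname{int}Q\ne\emptyset$ in $\ell^\infty$.

**Definition 2.1.** *SFP* (1) *is said to*

(a) *be linearly regular in $\ell^p$, with constant $\gamma\ge1$, if $\mathrm d_p(x,S)\le\gamma\|r(x)\|_p$ for each $x\in C\cap\ell^p$;*

(b) *be boundedly linearly regular in $\ell^p$ if, for each $R>0$, this estimate holds with some constant $\gamma_R$ for all $x\in C$ with $\|x\|_p\le R$;*

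(c) *satisfy the interior point condition if there are $\hat x\in C$ and $\varepsilon_0>0$ such that, for each $i$, the set $Q_i$ contains the closed ball of radius $\varepsilon_0$ about $(T\hat x)_i$.*

**Lemma 2.1.** (i) *Every sequence in $S$ that is bounded in $\ell^\infty$ has a subsequence converging weakly in each coordinate to a point of $S$. If $\psi$ is moderate, $1\le p\le\infty$ and $x\in\ell^p$, then $s\mapsto\|\psi(x-s)\|_p$ attains its minimum on $S\cap\ell^p$.*

(ii) *Let $x\in C$, $s\in S$ and $0\le\varphi\le1$. Then $x':=s+\varphi(x-s)$ belongs to $C$, and*
$$r(x')\le\varphi\,r(x)+\big|[T,\varphi](x-s)\big|. \tag{7}$$

*Proof.* (i) A diagonal argument gives a subsequence that converges weakly in each coordinate. Since the rows of $T$ are absolutely summable, the images under $T$ converge in the same sense to the image of the limit. The sets $C_i$ and $Q_i$ are weakly closed, so the limit is in $S$. Apply this to a minimizing sequence. The second assertion then follows from weak lower semicontinuity of $|\cdot|$ and, for $p<\infty$, Fatou's lemma.

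(ii) We have $Tx'=(1-\varphi)Ts+\varphi Tx+[T,\varphi](x-s)$. It remains to note that $C_i$ is convex and that $\mathrm d(\cdot,Q_i)$ is convex and $1$-Lipschitz. □

For $\eta>0$, let $W_\eta$ be the set of bounded functions $w:\Gamma\to[0,\infty)$ such that
$$\sum_ja_{ij}|w_j-w_i|\le\eta\,w_i\quad\text{for each }i\in\Gamma. \tag{8}$$
This is a convex cone containing the nonnegative constants. It also contains every countable sum of its elements that is bounded.

**Lemma 2.2.** *The following assertions hold:*

(i) *If $w\in W_\eta$ and $0<\beta\le1$, then $w^\beta\in W_\eta$.*

(ii) *If $1\le p<\infty$, $\varphi$ is moderate and $\varphi^p\in W_\eta$, then*
$$\|[T,\varphi]u\|_p\le(M^{p-1}\eta)^{1/p}\|\varphi u\|_p\quad\text{for each }u\in\ell^p,$$
*and the same holds for $T^*$.*

(iii) *For $p=2$, the conclusions of* (ii) *also hold if $\varphi$ is moderate and $\varphi^{-2}\in W_\eta$.*

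*Proof.* (i) If $w_i>0$, use $|t^\beta-1|\le|t-1|$ with $t=w_j/w_i$. If $w_i=0$, then (8) forces $w_j=0$ whenever $a_{ij}>0$.

(ii) Put $w:=\varphi^p$, so that $|\varphi_j-\varphi_i|^p\le|w_j-w_i|$. By (6), Hölder's inequality and the symmetry of $a$,
$$\|[T,\varphi]u\|_p^p\le M^{p-1}\sum_j|u_j|^p\sum_ia_{ij}|w_i-w_j|\le M^{p-1}\eta\sum_jw_j|u_j|^p.$$
The matrix $T^*$ has the same majorant $a$.

(iii) The adjoint of $[T,\varphi]\varphi^{-1}=T-\varphi T\varphi^{-1}$ on $\ell^2$ is $[T^*,\varphi^{-1}]\varphi$. Its norm is at most $(M\eta)^{1/2}$ by (ii), applied to $\varphi^{-1}$. The roles of $T$ and $T^*$ can be interchanged. □

## 3 Decay Conditions

**Definition 3.1.** *A weight is a nondecreasing function $v:[0,\infty)\to[1,\infty)$. We write $T\in\mathcal S_v$ if $M$ can be chosen so that*
$$\|a\|_{\rm c}\le M\quad\text{and}\quad\|a-a^{(L)}\|_{\rm c}\le\frac{M}{v(L)}\quad\text{for each }L\ge0. \tag{9}$$

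When $T\in\mathcal S_v$, the letter $M$ denotes such a constant. By a change of variable and monotonicity, (4) is equivalent to
$$\sum_{t=1}^\infty\frac{\log v(e^t)}{t(t+1)}=\infty. \tag{10}$$
In particular, (4) implies that $v$ is unbounded.

**Remark 3.1.** Condition (4) holds if, for large $t$, $v(t)$ equals $t^\delta$ with $\delta>0$, or $t^{1/\log\log t}$. It fails for $t^{1/(\log\log t)^2}$, for $\exp((\log t)^\beta)$ with $0<\beta<1$, and for every positive power of $\log t$.

The next proposition is the key to the sufficiency of (4). It converts exponential decay of the individual entries of long products into summability of their column norms.

**Proposition 3.1.** *Let $v$ satisfy* (4)*, and let $M_1\ge1$ and $0<\theta<1$. Let $\mathcal F$ be a nonempty family of matrices, whose entries are operators on one Hilbert space, such that*

(a) *$\|A\|_{\rm c}\le M_1$ and $\|A-A^{(L)}\|_{\rm c}\le M_1/v(L)$ for each $A\in\mathcal F$ and $L\ge0$;*

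(b) *for each $k\ge1$, every entry of a product of $k$ members of $\mathcal F$ has norm at most $\theta^k$.*

*Put $b_0:=1$ and $b_k:=\sup\{\|A_1\cdots A_k\|_{\rm c}:A_1,\dots,A_k\in\mathcal F\}$. Then $\sum_kb_k$ is bounded by a finite constant depending only on $v,M_1,\theta,c_0,\nu$.*

*Proof.* Let $B(z):=\sum_kb_kz^k$ for $z>0$. Since $b_k\le M_1^k$, we have $B(z_0)\le2$ at $z_0:=1/(2M_1)$. We move from $z_0$ to $1$ in small steps, using the following claim.

*Claim.* Suppose that $0<z\le1$ and $B(z)\le\beta<\infty$. Let $L\ge1$ and an integer $K\ge1$ satisfy
$$v(L)\ge16M_1\beta^2\quad\text{and}\quad c_0(KL)^\nu\theta^K\le\tfrac18. \tag{11}$$
Then $B(2^{1/K}z)\le4\beta$.

To prove the claim, write $A':=A^{(L)}$ and $\delta:=M_1/v(L)\le1/(16\beta^2)$. Define $b'_k$ in the same way as $b_k$, using the truncated matrices. Clearly $b_k'\le M_1^k$. The identity
$$A_1\cdots A_k-A_1'\cdots A_k'=\sum_{l=1}^kA_1\cdots A_{l-1}(A_l-A_l')A_{l+1}'\cdots A_k'$$
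gives
$$\|A_1\cdots A_k-A_1'\cdots A_k'\|_{\rm c}\le\epsilon_k:=\delta\sum_{l=1}^kb_{l-1}b'_{k-l}. \tag{12}$$
In particular $b'_k\le b_k+\epsilon_k$. Hence every partial sum $B'$ of $\sum_kb'_kz^k$ satisfies $B'\le\beta+\delta\beta B'$. Since $\beta\ge1$, we have $\delta\beta\le1/2$, and so $B'\le2\beta$. It follows that
$$\epsilon_Kz^K\le2\delta\beta^2\le\tfrac18.$$

Now consider column $j$ of $A_1\cdots A_K$. By (5), (b) and (11), the entries with $d(i,j)\le KL$ contribute at most $1/8$ to its sum of norms. At all other positions $A'_1\cdots A'_K$ vanishes, so by (12) the remaining entries contribute at most $\epsilon_K$. Therefore $b_Kz^K\le1/4$.

Put $\tilde z:=2^{1/K}z$. Then $b_K\tilde z^K\le1/2$, and $\tilde z^l\le2z^l$ for $l<K$. Since $b_{nK+l}\le b_K^nb_l$, we obtain
$$B(\tilde z)\le\sum_{n\ge0}2^{-n}\sum_{l<K}b_l\tilde z^l\le4\beta.$$
This proves the claim.

Choose a positive integer $K_0$ such that
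$$c_0(K_0te^t)^\nu\theta^{K_0t}\le\tfrac18\quad\text{for each }t\ge1.$$
This is possible because the left side is at most $c_0\big(\sup_{u>0}u^\nu\theta^{u/2}\big)(e^\nu\theta^{K_0/2})^t$. For $n\ge0$, let $t_n$ be the least positive integer with $v(e^{t_n})\ge64M_116^n$, and put $z_{n+1}:=2^{1/(K_0t_n)}z_n$. Apply the claim with $\beta=2\cdot4^n$, $L=e^{t_n}$ and $K=K_0t_n$. By induction,
$$B(z_{n+1})\le2\cdot4^{n+1}\quad\text{as long as }z_n\le1.$$

The definition of $t_n$ gives
$$\#\{n\ge0:t_n\le t\}\ge\frac{\log v(e^t)-\log(64M_1)}{\log16}\quad\text{for each integer }t\ge1.$$
Consequently, by (10),
$$\sum_{n\ge0}\frac1{t_n}=\sum_{t\ge1}\frac{\#\{n\ge0:t_n\le t\}}{t(t+1)}=\infty.$$
Thus there is a first index $n$ with $z_n>1$, and it depends only on the stated parameters. For this index, $B(1)\le B(z_n)\le2\cdot4^n$. □

We apply this proposition to a family of nonnegative matrices in order to construct elements of $W_\eta$.

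**Proposition 3.2.** *Let $T\in\mathcal S_v$, where $v$ satisfies* (4)*, and let $0<\eta\le1$. There is $V\ge1$, depending only on $\eta,M,v,c_0,\nu$, with the following property. For each $p\in[1,\infty]$ and each nonnegative $f\in\ell^p$, there is $w\in W_\eta$ such that*
$$f\le w\quad\text{and}\quad\|w\|_p\le V\|f\|_p. \tag{13}$$

*Proof.* Fix $L\ge1$ with $M/v(L)\le\eta/8$, and put $\theta:=(1+\eta/(2M))^{-1}\in[2/3,1)$. For bounded $f\ge0$, define
$$(Nf)_i:=\max\Big\{\theta\max_{j:\,d(i,j)\le L}f_j,\ \ \frac4\eta\sum_{j:\,d(i,j)>L}a_{ij}f_j\Big\}.$$
Let $\mathcal F$ consist of the scalar matrices in which, for each $i$, row $i$ is either $\theta e_j$ for some $j$ with $d(i,j)\le L$, or row $i$ of $\frac4\eta(a-a^{(L)})$. Balls in $\Gamma$ are finite, so for each $f$ there is $A\in\mathcal F$ with $Nf=Af$.

The members of $\mathcal F$ are nonnegative and have row sums at most $\theta$. This gives condition (b) of Proposition 3.1. Their column sums are at most $c_0L^\nu+1$, and
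$$\|A-A^{(L')}\|_{\rm c}\le\frac{4M}{\eta\,v(L')}\quad\text{for each }L'\ge L.$$
Hence condition (a) holds with $M_1:=\max\{4M/\eta,\,(c_0L^\nu+1)v(L)\}$. Let $V$ be the resulting bound for $\sum_kb_k$.

Fix $n\in\Gamma$. Each iterate $N^ke_n$ is a column of a product of $k$ members of $\mathcal F$. Therefore $w^n:=\sum_{k\ge0}N^ke_n$ satisfies $w^n\ge e_n$ and $\|w^n\|_1\le V$. Summing over $k$ the inequalities contained in $N^{k+1}e_n=N(N^ke_n)$, we get
$$\theta w_j^n\le w_i^n\ \text{ if }d(i,j)\le L,\qquad\sum_{j:\,d(i,j)>L}a_{ij}w_j^n\le\frac\eta4w_i^n.$$
The first inequality also holds with $i$ and $j$ interchanged. Thus $|w^n_j-w^n_i|\le\frac{\eta}{2M}w^n_i$ when $d(i,j)\le L$. For the other indices use $|w_j^n-w_i^n|\le w_j^n+w_i^n$. This yields
$$\sum_ja_{ij}|w_j^n-w_i^n|\le\Big(\frac\eta2+\frac\eta4+\frac\eta8\Big)w_i^n,$$
so $w^n\in W_\eta$.

For $p<\infty$, take $w:=\big(\sum_nf_n^pw^n\big)^{1/p}$. It belongs to $W_\eta$ by Lemma 2.2(i), and it satisfies (13). For $p=\infty$, take the constant function $\|f\|_\infty$. □

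We turn to weights for which (4) fails. Operators on trees are known to have properties that depend on $p$; see [19, Sec. 1.4]. We place trees on a line by the recursive van Emde Boas layout used for data structures [11]. Long edges are then so rare that they can be damped by the factor $1/v$ without losing this dependence.

**Proposition 3.3.** *Let $\Gamma$ be an infinite connected graph whose path metric satisfies* (5)*. Let $v$ be a weight for which* (4) *fails, and let $1\le q<p\le\infty$. Then there are disjoint finite sets $\Gamma_k\subset\Gamma$, points $o_k\in\Gamma_k$ ($k\ge1$), and a nonnegative scalar matrix $A$ with the following properties:*

(i) *$A$ vanishes outside the diagonal blocks $\Gamma_k\times\Gamma_k$, and each block is nilpotent;*

(ii) *the number of nonzero entries in each row and column is uniformly bounded, and $A_{ij}\le1/v(d(i,j))$; in particular $I-A\in\mathcal S_v$;*

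(iii) *$A$ has norm at most $1/2$ on $\ell^p$;*

(iv) *the vectors $y^k:=\sum_{n\ge0}A^ne_{o_k}$ satisfy $(I-A)y^k=e_{o_k}$ and $\|y^k\|_q\ge c\,2^{2^k}$, with $c>0$ independent of $k$.*

*Proof.* Put $\omega(t):=\log v(e^t)$, so that $\int_1^\infty\omega(u)u^{-2}du<\infty$. Monotonicity gives $\omega(t)/t\le2\int_t^{2t}\omega(u)u^{-2}du$. Hence
$$\sum_{l\ge1}2^{-l}\omega(2^lt)\le2t\int_{2t}^\infty\frac{\omega(u)}{u^2}\,du=o(t)\quad\text{as }t\to\infty.$$
Taking $t=\log m$, we find an integer $m\ge2$ such that
$$\Lambda:=\sum_{l\ge1}2^{-l}\log v\big(m^{2^l}\big)\le\Big(\frac1q-\frac1p\Big)\log m-\log4. \tag{14}$$

Let $\mathcal T_k$ be the complete rooted $m$-ary tree with $2^k$ levels. It has fewer than $m^{2^k}$ vertices, and $\mathcal T_0$ is a single vertex. For $k\ge1$, the tree $\mathcal T_k$ consists of a top copy of $\mathcal T_{k-1}$, each leaf of which is joined to the roots of $m$ further copies of $\mathcal T_{k-1}$. Give these joining edges *rank* $k$, and let the edges inside the copies keep their ranks. By induction, each path from the root of $\mathcal T_k$ to a leaf contains exactly $2^{k-l}$ edges of rank $l$, for $1\le l\le k$.

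Order the vertices of $\mathcal T_k$ recursively, by concatenating the orderings of its copies of $\mathcal T_{k-1}$. The endpoints of an edge of rank $l$ then lie in a copy of $\mathcal T_l$ that occupies consecutive positions. By König's lemma, $\Gamma$ contains an infinite simple path. Place the ordered trees $\mathcal T_1,\mathcal T_2,\dots$ on disjoint segments $\Gamma_1,\Gamma_2,\dots$ of this path, and let $o_k$ be the root of $\mathcal T_k$. The endpoints of each edge of rank $l$ are now at distance less than $m^{2^l}$.

If $i$ is a child of $j$ through an edge of rank $l$, set
$$A_{ij}:=\frac1{2m^{1/p}\,v(m^{2^l})}.$$
Let all other entries be zero. Properties (i) and (ii) are immediate. The columns of $A$ have disjoint supports and $\ell^p$ norms at most $1/2$, which gives (iii).

Finally, put $H:=2^k$. The tree $\mathcal T_k$ has $m^{H-1}$ leaves. At each of them $y^k$ has the value
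$$(2m^{1/p})^{-(H-1)}\prod_{l=1}^kv\big(m^{2^l}\big)^{-2^{k-l}}\ge(2m^{1/p})^{-(H-1)}e^{-H\Lambda}.$$
By (14), $m^{1/q-1/p}\ge4e^\Lambda$. Therefore
$$\|y^k\|_q\ge(2e^\Lambda)^{H-1}e^{-H\Lambda}=2^{H-1}e^{-\Lambda},$$
which proves (iv). □

## 4 Linear Regularity Property for the SFP

### 4.1 Independence of the Norm

The next two lemmas derive weighted error bounds from linear regularity. In the first, the solution is chosen to be nearest for one weight and is then estimated in a different one.

**Lemma 4.1.** *Let $1\le p<\infty$, and suppose that SFP* (1) *is linearly regular in $\ell^p$ with constant $\gamma$. Let $\varphi$ be moderate and satisfy*
$$\|[T,\varphi]u\|_p\le\frac1{2\gamma}\|\varphi u\|_p\quad\text{for each }u\in\ell^p.$$
*Then for each $x\in C\cap\ell^p$ there is $s\in S\cap\ell^p$ with $\|\varphi(x-s)\|_p\le2\gamma\|\varphi\,r(x)\|_p$.*

*Proof.* After scaling, we may assume that $\varphi\le1$. By Lemma 2.1(i), choose $s\in S\cap\ell^p$ minimizing $\sum_i\varphi_i^{p-1}|x_i-s_i|^p$. Put $u:=x-s$ and $x':=s+\varphi u$. By linear regularity, Lemma 2.1(i) and (7), there is $h\in\ell^p$ with $x'+h\in S$ and
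$$\|h\|_p\le\gamma\|\varphi\,r(x)\|_p+\tfrac12\|\varphi u\|_p. \tag{15}$$
We have $x-(x'+h)=(1-\varphi)u+\varphi(-h/\varphi)$. Convexity of $|\cdot|^p$ therefore gives
$$\varphi^{p-1}|x-(x'+h)|^p\le\varphi^{p-1}|u|^p-\varphi^p|u|^p+|h|^p.$$
Summing over $\Gamma$ and using the minimality of $s$, we obtain $\|\varphi u\|_p\le\|h\|_p$. The assertion now follows from (15). □

**Lemma 4.2.** *Suppose that SFP* (1) *is linearly regular in $\ell^\infty$ with constant $\gamma$, and let $\eta\le1/(2\gamma)$. If $x\in C$, $w\in W_\eta$ and $r(x)\le w$, then there is $s\in S$ with $|x-s|\le2\gamma w$.*

*Proof.* First assume that $\delta:=\inf w>0$. Choose $s\in S$ minimizing $\|(x-s)/w\|_\infty$, and let $D$ be the minimum. Put $u:=x-s$, $\varphi:=\delta/w$ and $x':=s+\varphi u$. By (6) and (8),
$$|([T,\varphi]u)_i|\le\sum_ja_{ij}\frac{\delta|w_i-w_j|}{w_iw_j}\,Dw_j\le\delta\eta D.$$
Hence (7) gives $\|r(x')\|_\infty\le\delta(1+\eta D)$. So there is $h$ with $x'+h\in S$ and $\|h\|_\infty\le\delta(\gamma+D/2)$. Consequently,
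$$\frac{|x-(x'+h)|}{w}\le(1-\varphi)D+\varphi\Big(\gamma+\frac D2\Big)=D-\varphi\Big(\frac D2-\gamma\Big).$$
Since $\inf\varphi>0$, the minimality of $D$ forces $D\le2\gamma$.

For general $w$, apply this to $w+\varepsilon$ and let $\varepsilon\to0$, using Lemma 2.1(i). □

We also need a simple approximation. Fix $o\in\Gamma$ and put $\chi_l(i):=\max\{0,1-d(i,o)/l\}$. These functions have finite support and tend to $1$ at each point. Let $T\in\mathcal S_v$ with $v$ unbounded. By (6) and Schur's test, $[T,\chi_l]$ has norm at most $ML/l+M/v(L)$ on every $\ell^p$, for each $L$. This norm therefore tends to zero as $l\to\infty$. By Lemma 2.1(ii) with $s=0$, we have $\chi_lx\in C$ and
$$\limsup_{l\to\infty}\|r(\chi_lx)\|_p\le\|r(x)\|_p\quad\text{for each }x\in C\cap\ell^p,\ 1\le p\le\infty. \tag{16}$$

**Theorem 4.1.** *Let $T\in\mathcal S_v$, where $v$ satisfies* (4)*. Suppose that SFP* (1) *is linearly regular in $\ell^p$ with constant $\gamma$, for some $p\in[1,\infty]$. Then it is linearly regular in $\ell^q$ for each $q\in[1,\infty]$, with a constant depending only on $\gamma,p,M,v,c_0,\nu$.*

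*Proof.* We first consider $p=\infty$. Put $\eta:=1/(2\gamma)$ and let $x\in C\cap\ell^q$. Proposition 3.2 provides $w\in W_\eta$ with $r(x)\le w$ and $\|w\|_q\le V\|r(x)\|_q$. The solution $s$ given by Lemma 4.2 belongs to $\ell^q$ and satisfies $\|x-s\|_q\le2\gamma V\|r(x)\|_q$.

Now let $p<\infty$. By the first case, it suffices to prove linear regularity in $\ell^\infty$. Put $\eta:=M^{1-p}(2\gamma)^{-p}$, and let $V$ be the corresponding constant in Proposition 3.2. We claim that
$$D:=\inf_{s\in S\cap\ell^p}\|x-s\|_\infty\le2\gamma V^{1/p}\|r(x)\|_\infty\quad\text{for each }x\in C\cap\ell^p. \tag{17}$$
We may assume that $D>0$. Consider the space of $E$-valued functions vanishing at infinity, whose dual is $\ell^1$. In this space the convex set $x-(S\cap\ell^p)$ is disjoint from the open ball of radius $D$ about the origin. By the separation theorem, there is $\lambda$ with $\|\lambda\|_1=1$ and
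$$\sum_i\langle\lambda_i,x_i-s_i\rangle\ge D\quad\text{for each }s\in S\cap\ell^p.$$
Choose $w\in W_\eta$ with $|\lambda|\le w$ and $\|w\|_1\le V$. For $\varepsilon>0$, the function $\varphi:=(w+\varepsilon)^{1/p}$ satisfies the hypothesis of Lemma 4.1, by Lemma 2.2(ii). With $s$ as in Lemma 4.1, Jensen's inequality gives
$$D^p\le\sum_i|\lambda_i|\,|x_i-s_i|^p\le\|\varphi(x-s)\|_p^p\le(2\gamma)^p\big(V\|r(x)\|_\infty^p+\varepsilon\|r(x)\|_p^p\big).$$
Letting $\varepsilon\to0$ proves (17).

Finally, let $x\in C$ be arbitrary. Apply (17) to $\chi_lx$ and use (16) for the supremum norm. We obtain $s^l\in S\cap\ell^p$ with
$$\limsup_{l\to\infty}\|\chi_lx-s^l\|_\infty\le2\gamma V^{1/p}\|r(x)\|_\infty.$$
By Lemma 2.1(i), a subsequence of $(s^l)$ converges weakly in each coordinate to some $s\in S$. This point satisfies $\|x-s\|_\infty\le2\gamma V^{1/p}\|r(x)\|_\infty$. □

**Corollary 4.1.** *Let $T\in\mathcal S_v$, where $v$ satisfies* (4)*. Suppose that SFP* (1) *is boundedly linearly regular in $\ell^\infty$, as is the case under the interior point condition. Then for each $R>0$ there is $c_R>0$ such that*
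$$\mathrm d_p(x,S)\le c_R\|r(x)\|_p$$
*for each $p\in[1,\infty]$ and each $x\in C\cap\ell^p$ with $\|x\|_\infty\le R$. In particular, SFP* (1) *is boundedly linearly regular in every $\ell^p$.*

*Proof.* The interior point condition is handled by the classical argument of Robinson [12]. Let $x\in C$, $g:=Tx-P_QTx$ and $t:=\|g\|_\infty>0$. The point $s:=(\varepsilon_0x+t\hat x)/(\varepsilon_0+t)$ lies in $C$. Its image $Ts$ is a convex combination of $P_QTx$ and $T\hat x+\varepsilon_0g/t$, so it lies in $Q$. Moreover $\|x-s\|_\infty\le t\|x-\hat x\|_\infty/\varepsilon_0$. This gives bounded linear regularity in $\ell^\infty$.

Now assume that property, and replace $C$ by $C':=\{x\in C:\|x\|_\infty\le R\}$. This set is again defined by coordinatewise constraints. For $x\in C'$, choose $s\in S$ with $t:=\|x-s\|_\infty\le\gamma_R\|r(x)\|_\infty$. Then $Rs/(R+t)$ belongs to $S\cap C'$ and is within distance $2t$ of $x$. Thus the modified problem is linearly regular in $\ell^\infty$, and Theorem 4.1 applies to it. Its solution set is contained in $S$, so the assertion follows. □

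**Remark 4.1.** For example, let $C_i=Q_i=[0,1]$. Let $T\in\mathcal S_v$ have real entries of either sign, with $\inf_i\sum_jT_{ij}>0$. A small positive constant function satisfies the interior point condition. Under (4), Corollary 4.1 gives linear regularity in every $\ell^p$. If $\Gamma$ is infinite and $p<\infty$, then $Q\cap\ell^p$ has empty relative interior and is not a polyhedron, so [20, Theorem 4.3] does not apply in $\ell^p$. For finite $\Gamma$, the content of Theorem 4.1 is that its constant does not depend on the number of variables.

### 4.2 Linear Convergence of the CQ Algorithm

**Theorem 4.2.** *Let $T\in\mathcal S_v$, where $v$ satisfies* (4)*. Suppose that SFP* (1) *is linearly regular in one of the spaces $\ell^p$, and let $\alpha>0$ satisfy $\alpha\|T\|^2<2$. Then there are $c>0$ and $\vartheta\in(0,1)$ with the following property. For each $p\in[1,\infty]$ and each $x^0\in C\cap\ell^p$, the sequence* (2) *converges to a point $x^*\in S\cap\ell^p$, and*
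$$\|x^k-x^*\|_p\le c\,\vartheta^k\|r(x^0)\|_p\quad\text{for each }k\ge0.$$

*Proof.* By Theorem 4.1, the problem is linearly regular in $\ell^2$, say with constant $\gamma$. Put $\sigma:=\alpha(2-\alpha\|T\|^2)/2$. Choose $\kappa\in(0,1/(2\gamma)]$ so small that
$$\alpha\big(2-8\kappa\gamma-\alpha(\|T\|+\kappa)^2\big)\ge\sigma. \tag{18}$$
Let $\eta:=\kappa^2/M$, and let $V$ be given by Proposition 3.2.

Let $\varphi$ be moderate, with $\varphi^2\in W_\eta$ or $\varphi^{-2}\in W_\eta$. For $x\in C\cap\ell^2$, define
$$D(x):=\min_{s\in S\cap\ell^2}\|\varphi(x-s)\|_2,\qquad G(x):=\|\varphi\,r(x)\|_2.$$
Lemmas 2.2 and 4.1 give $D(x)\le2\gamma G(x)$. Let $s$ attain the minimum. Put $u:=x-s$, $g:=Tx-P_QTx$ and $x^+:=P_C(x-\alpha T^*g)$. Then $|g|=r(x)$, and the variational inequality for $P_{Q_i}$ gives $\langle(Tu)_i,g_i\rangle\ge|g_i|^2$. By Lemma 2.2,
$$\begin{aligned}\langle\varphi u,\varphi T^*g\rangle&=\langle\varphi Tu,\varphi g\rangle+\langle[T,\varphi]u,\varphi g\rangle-\langle\varphi u,[T^*,\varphi]g\rangle\\&\ge G(x)^2-2\kappa D(x)G(x)\ge(1-4\kappa\gamma)G(x)^2,\end{aligned}$$
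and $\|\varphi T^*g\|_2\le(\|T\|+\kappa)G(x)$. Each $P_{C_i}$ is nonexpansive, so (18) yields
$$D(x^+)^2\le\|\varphi u-\alpha\varphi T^*g\|_2^2\le D(x)^2-\sigma G(x)^2.$$
Choose $\vartheta\in(0,1)$ with $\vartheta^2\ge1-\sigma/(4\gamma^2)$. Then $D(x^+)\le\vartheta D(x)$ and $\sigma G(x)^2\le D(x)^2$. Write $r^k:=r(x^k)$ and $c_k:=2\gamma\sigma^{-1/2}\vartheta^k$. We have proved that
$$\|\varphi\,r^k\|_2\le c_k\|\varphi\,r^0\|_2\quad\text{for each }x^0\in C\cap\ell^2. \tag{19}$$

We next deduce that
$$\|r^k\|_p\le V^{1/2}c_k\|r^0\|_p\quad\text{for each }x^0\in C\cap\ell^p. \tag{20}$$

Suppose that $1\le p<2$, so that $x^0\in\ell^2$. Choose $w\in W_\eta$ with $r^0\le w$ and $\|w\|_p\le V\|r^0\|_p$. For $\varepsilon>0$, let $\varphi^2:=(w+\varepsilon)^{p-2}$. Then $\varphi^{-2}\in W_\eta$ by Lemma 2.2(i), and $\|\varphi r^0\|_2^2\le\|r^0\|_p^p$. For a finite set $J\subseteq\Gamma$, Hölder's inequality and (19) give
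$$\sum_{i\in J}(r_i^k)^p\le\big(c_k^2\|r^0\|_p^p\big)^{p/2}\Big(\sum_{i\in J}(w_i+\varepsilon)^p\Big)^{1-p/2}.$$
Let $\varepsilon\to0$, and then let $J$ exhaust $\Gamma$. This proves (20), because $V^{1-p/2}\le V^{1/2}$.

Suppose that $2\le p\le\infty$, and assume first that $x^0\in\ell^2$. Let $t$ be the exponent conjugate to $p/2$, and let $f\ge0$ satisfy $\|f\|_t\le1$. Choose $w\in W_\eta$ with $f\le w$ and $\|w\|_t\le V$. Apply (19) with $\varphi^2=w+\varepsilon$ and let $\varepsilon\to0$. This gives
$$\sum_if_i(r_i^k)^2\le c_k^2\sum_iw_i(r_i^0)^2\le c_k^2V\|r^0\|_p^2.$$
Taking the supremum over $f$ proves (20) in this case.

For general $x^0\in C\cap\ell^p$, start the iteration from $\chi_lx^0$. The maps $T,T^*,P_C,P_Q$ preserve bounded coordinatewise convergence. Hence the $k$th residuals converge coordinatewise to $r^k$ as $l\to\infty$. Now (20) follows from (16) and the lower semicontinuity of $\|\cdot\|_p$.

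Finally, $x^k\in C$ implies $\|x^{k+1}-x^k\|_p\le\alpha M\|r^k\|_p$. By (20), the sequence converges in $\ell^p$ at the stated rate. Its limit belongs to $C$ and has zero residual. □

### 4.3 Exactness of the Decay Condition

We can now state the main result. As before, all problems have coordinatewise constraints and contain the origin in their solution sets.

**Theorem 4.3.** *Let $\Gamma$ be an infinite connected graph of polynomial growth, and let $v$ be a weight. The following assertions are equivalent:*

(a) *$v$ satisfies* (4)*.*

(b) *Every SFP with $T\in\mathcal S_v$ that is linearly regular in one $\ell^p$, $1\le p\le\infty$, is linearly regular in all of them.*

(c) *There are distinct $p,q\in[1,\infty]$ such that every SFP with $T\in\mathcal S_v$ that is linearly regular in $\ell^p$ is boundedly linearly regular in $\ell^q$.*

(d) *Every SFP with $T\in\mathcal S_v$ that satisfies the interior point condition is boundedly linearly regular in $\ell^2$.*

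(e) *For every SFP with $T\in\mathcal S_v$ that satisfies the interior point condition, each sequence* (2) *with $x^0\in C\cap\ell^2$ converges linearly in $\ell^2$ to a solution.*

(f) *If $T\in\mathcal S_v$ is invertible on $\ell^2$, then $T^{-1}$ is a Schur matrix.*

*Proof.* Assume (a). Then (b) is Theorem 4.1, (c) follows from (b), and (d) is contained in Corollary 4.1.

Assertion (e) follows from (d) by the argument of [21], which we recall. The computation in the proof of Theorem 4.2, with $\varphi=1$ and $\kappa=0$, gives
$$\|x^{k+1}-s\|_2^2\le\|x^k-s\|_2^2-2\sigma\|r(x^k)\|_2^2\quad\text{for each }s\in S\cap\ell^2.$$
Taking $s=0$ shows that the sequence is bounded. By (d), the distances $\mathrm d_2(x^k,S)$ then decay geometrically. So do the residuals and the step lengths, and (e) follows.

To prove (f), put $A:=I-\|T\|^{-2}T^*T$. This operator is self-adjoint and has norm at most $\theta$ on $\ell^2$, for some $\theta\in(0,1)$. Thus the entries of $A^k$ have norm at most $\theta^k$. If $d(i,j)>L$, then every $l\in\Gamma$ is at distance more than $L/2$ from $i$ or from $j$. Hence (9) gives
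$$\|T^*T-(T^*T)^{(L)}\|_{\rm c}\le\frac{2M^2}{v(L/2)}.$$
The weight $t\mapsto v(t/2)$ also satisfies (4). Proposition 3.1, applied to $\mathcal F=\{A\}$, and self-adjointness yield
$$\sum_{k\ge0}\|A^k\|_{\mathcal S}<\infty. \tag{21}$$
Therefore $T^{-1}=\|T\|^{-2}\sum_{k\ge0}A^kT^*$ is a Schur matrix.

Now assume that (a) fails. We disprove (c)–(f), and hence also (b), with $E=F=\mathbb R$ and $C_i=\mathbb R$.

*Assertions* (c) *and* (f). Let $q<p$. Take $A$ from Proposition 3.3, and put $T:=I-A$ and $Q_i:=\{0\}$. The matrix $T$ is block diagonal with finite invertible blocks, so $S=\{0\}$. By Proposition 3.3(iii), the problem is linearly regular in $\ell^p$ with constant $2$. The vectors $y^k/\|y^k\|_q$ have norm $1$ in $\ell^q$, while their residuals tend to zero. So bounded linear regularity fails in $\ell^q$.

If $p<q$, carry out this construction for the conjugate exponents $q'<p'$, and use $T^*$ in place of $T$. Then $A^*$ has norm at most $1/2$ on $\ell^p$. By duality, the inverse of the $k$th block of $T^*$ has norm at least $\|y^k\|_{q'}$ on $\ell^q$. The same conclusions follow, so (c) fails for every pair of exponents.

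For $p=2$ and $q=1$, the matrix $T$ is invertible on $\ell^2$, but the columns $y^k$ of its inverse are unbounded in $\ell^1$. Thus (f) fails.

*Assertions* (d) *and* (e). Take $A$ from Proposition 3.3 with $p=\infty$ and $q=2$. Put $T:=I-A$ and $Q_i:=[0,\infty)$. The constant function $\hat x=1$ satisfies $T\hat x\ge1/2$, so the interior point condition holds. On $\ell^\infty$ we have $T^{-1}=\sum_nA^n\ge0$, so every solution is nonnegative. Put $N_k:=\|y^k\|_2$. The unit vector $-y^k/N_k$ is nonpositive, and so it is at distance $1$ from $S$ in $\ell^2$. Its residual has norm $1/N_k$. This disproves (d).

Fix any step size allowed in (2), and start from
$$x^0:=-\sum_{k\ge1}\frac{y^k}{kN_k}\in\ell^2.$$
The iteration acts separately on each block $\Gamma_k$. On this block its first step has length at most $\alpha\|T\|/(kN_k)$. The CQ map is nonexpansive in the Euclidean norm [6], so later steps on the block are no longer. The initial distance of this block from the nonnegative cone is $1/k$. Consequently,
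$$\mathrm d_2(x^n,S)\ge\frac1{2k}\quad\text{whenever }n\le\frac{N_k}{2\alpha\|T\|}.$$
Since $N_k\ge c\,2^{2^k}$, the convergence is not linear. Thus (e) fails. □

For a weight $v$, let $\mathcal A_v$ be the set of complex matrices $A$ with
$$\|A\|_v:=\big\|\big(v(d(i,j))A_{ij}\big)\big\|_{\mathcal S}<\infty.$$
We call $v$ *doubling* if $v(2t)\le c_vv(t)$ for some constant $c_v$ and all $t\ge0$.

**Corollary 4.2.** *Let $\Gamma$ be as in Theorem 4.3, and let $v$ be a doubling weight. Then $\mathcal A_v$ is inverse-closed in the algebra of bounded operators on $\ell^2$ if and only if $v$ satisfies* (4)*.*

*Proof.* We regard $\mathbb C$ as a real Hilbert space, so that $\mathcal A_v\subseteq\mathcal S_v$. Since $v(s+t)\le c_v(v(s)+v(t))$, we have
$$\|AB\|_v\le c_v\big(\|A\|_v\|B\|_{\mathcal S}+\|A\|_{\mathcal S}\|B\|_v\big). \tag{22}$$
Thus $\mathcal A_v$ is a Banach algebra under an equivalent norm.

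Suppose that (4) holds and that $T\in\mathcal A_v$ is invertible on $\ell^2$. Put $A:=I-\|T\|^{-2}T^*T$. By (21), the spectral radius of $A$ for the norm $\|\cdot\|_{\mathcal S}$ is less than $1$. Following Brandenburg [4], apply (22) to $A^kA^k$ and take $k$th roots. This shows that the spectral radius of $A$ in $\mathcal A_v$ is no larger. Hence the series $T^{-1}=\|T\|^{-2}\sum_kA^kT^*$ converges in $\mathcal A_v$.

If (4) fails, the matrix that disproves Theorem 4.3(f) belongs to $\mathcal A_v$ by Proposition 3.3(ii). Its inverse does not. □

**Remark 4.2.** Take $\Gamma=\mathbb Z$ and $v(t)=\log^N(e+t)$, with any $N>0$. For each pair $p\ne q$, the proof of Theorem 4.3 gives a matrix in $\mathcal A_v$ that is invertible on $\ell^p$ and is not bounded below on $\ell^q$. This answers the question in [19, Sec. 1.4].

On the positive side, let $T\in\mathcal S_v$ with $v$ satisfying (4), and suppose that $T$ is bounded below on some $\ell^p$. Apply Theorem 4.1 to the equation $Tx=0$. If $p<\infty$, the solutions constructed in its proof are coordinatewise weak limits of points of $S\cap\ell^p=\{0\}$. Thus in every case $T$ is bounded below on $\ell^\infty$, so that $S=\{0\}$, and $T$ is bounded below on every $\ell^q$. Hence the independence of $p$ in [19, Theorem 1.6] holds with (4) in place of polynomial decay.

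## 5 Conclusions

For split feasibility problems with coordinatewise constraints on an infinite connected graph of polynomial growth, condition (4) is the exact decay requirement for transferring linear regularity between the spaces $\ell^p$. It does not depend on the dimension, the constraint sets or the pair of exponents. It also decides whether an interior point in the supremum norm guarantees linear convergence of the CQ algorithm in $\ell^2$ and, for doubling weights, whether Wiener's lemma holds in the weighted Schur algebra.

The necessity of (4) concerns the whole class $\mathcal S_v$. Individual operators with more structure can behave well under slower decay, as the linear theory of convolution-dominated matrices shows [3, 15]. We have not determined the corresponding threshold for graphs of faster than polynomial growth.
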